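# Upper and Lower Bounds on the Number of Examples for Refutable Inference of Simple Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Simple functions are those computed by loop programs without nested loops. Miyahara sliced them into refutably and finitely inferable classes by allowing an expression at most $c$ predecessors and a product of divisors at most $d$. For an $n$-ary target, his machine reads at least $((c+3)d)^n$ examples before it answers. We ask how far this number can be reduced.

For fixed $c$ and $d$, the smallest set of inputs that distinguishes all functions in the class has size $\Theta(n2^n)$. We determine its dependence on $c$ and $d$ up to constants in the exponent, uniformly in $n$. If $d\ge2$, the same lower bound holds for identifying the zero function alone, from any presentation. Refutation is exponentially cheaper. For fixed $c$ and $d$, every function outside the class is refuted by $O(n)$ suitably chosen examples, and this order is optimal when $c\ge2$ and $d\ge8$.

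## 1. Introduction

In the theory of machine discovery of Mukouchi and Arikawa [MA95], a machine must identify its target if the target lies in the hypothesis space, and must refute the space otherwise. Examples stand for experiments, so it matters how many each task needs.

Miyahara [Miy95] applied this theory to the simple functions of Tsichritzis [Tsi70]. The whole class is not refutably inferable, and he sliced it by the number $c$ of predecessors and the product $d$ of divisors in an expression. His machine first reads the target on a cube of side $(c+3)d$. He also states that the slicing by this quantity is maximal with respect to the examples needed to determine the candidates, but gives no lower bound.

Jain, Kinber, Wiehagen and Zeugmann [JKWZ03] later characterized refutable inference of recursive functions in general, and Hirowatari et al. [HHMA05] treated real-valued functions. For Miyahara's classes, the best earlier bounds known to us come from Tsichritzis's cubes. They are exponential in $n$, with a base that grows with $c$ and $d$.

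We show that the correct base is $2$ for all $c$ and $d$. More precisely, put $r=c+\lfloor\log_2d\rfloor$ and

$$\Phi=d\binom{\min\{n,(c+1)d\}+r}{r}.$$

Up to absolute constant factors, the smallest distinguishing set has size $n2^n\Phi^{\Theta(1)}$. For $n\ge(c+1)d$ this is $n2^n(2d)^{\Theta(r)}$. Thus the factor multiplying $n2^n$ is at most polynomial in $d$ for fixed $c$ and $n$, but becomes $d^{\Theta(\log d)}$ for fixed $c$ and large $n$. For refutation, with $c$ and $d$ fixed, we prove an upper bound linear in $n$, and a matching lower bound when $c\ge2$ and $d\ge8$. All bounds concern numbers of examples, not running time.

Section 2 defines the quantities to be estimated, and Section 3 gives a normal form for expressions. Sections 4 and 5 prove the upper and lower bounds for identification. Section 6 treats refutation and gives a machine that answers as early as possible on every presentation.

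## 2. Numbers of Examples in Refutable Inference

Let $N=\{0,1,\dots\}$ and $N_+=N\setminus\{0\}$. Logarithms have base $2$. An *example* of a total function $f:N^n\to N$ is a pair $(x,f(x))$. A *presentation* of $f$ lists all its examples in some order. A function *explains* a set of pairs if they are all examples of it.

**Definition 1.** [MA95, Miy95] A machine *refutably and finitely infers* a class $C$ if the following hold.

(a) On every presentation of a function $f\in C$, it outputs exactly one program, this program computes $f$, and it never refutes.

(b) On every presentation of a total function outside $C$, it eventually outputs "refute" and stops.

**Definition 2.** Let $C$ be a class of $n$-ary functions and let $X\subseteq N^n$.

(1) $X$ is a *test set* if any two members of $C$ that agree on $X$ are equal. The least size of a test set is $test(C)$.

(2) $X$ *identifies* $f\in C$ if no other member agrees with $f$ on $X$. The least size of such a set is $id(f,C)$.

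(3) $X$ *refutes* $C$ for $f\notin C$ if no member agrees with $f$ on $X$. The supremum, over total $n$-ary $f\notin C$, of the least size of such a set is $ref(C)$.

Clearly $id(f,C)\le test(C)$. The sets in (2) are the teaching sets of [SM91, GK95], and those in (3) are the certificates of [Heg95, HPRW96].

**Lemma 1.** A machine that refutably and finitely infers $C$ outputs no program while two members of $C$ explain its data. It does not refute while some member explains its data.

**Proof.** The data extend to a presentation of any member that explains them. □

We write $\beta(a,b)=\binom{a+b}{b}$. This function is symmetric and nondecreasing, and $\sum_{i\le b}\binom ai\le\beta(a,b)$. For $b\ge1$ we have the standard estimates

$$(1+a/b)^b\le\beta(a,b)\le\bigl(3(1+a/b)\bigr)^b.\tag{1}$$

Applying them with $b\le a$ gives, for all $a,b\in N$ and $k\in N_+$,

$$\beta(ka,kb)\le\beta(a,b)^{3k}.\tag{2}$$

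Implied constants below are absolute unless stated otherwise.

## 3. Simple Functions and Their Shapes

**Definition 3.** [Tsi70, Miy95] An *SF-program* is an expression built from $0$ and variables by $succ$, $plus$, $pred$, $if$, $div(\cdot,k)$ and $mod(\cdot,k)$, where $k$ is a positive constant. Here $pred(v)=v\dot-1$, and $if(v,w)$ is $v$ if $w=0$ and is $0$ otherwise.

For a program $g$, let $P_g$ be the number of occurrences of $pred$. Let $D_g$ be the product of the constants $k$ over all occurrences of $div$ and $mod$, and let $B_g=(P_g+1)D_g$. The class $C(c,d,n)$ consists of the $n$-ary functions that have a program with $P_g\le c$ and $D_g\le d$.

This is Miyahara's class $\mathcal FSimple(\le c,\le d,=n)$. As in his definition, expressions are trees, so a repeated subexpression is counted each time. We assume $k\ge2$, since $div(e,1)=e$ and $mod(e,1)=0$. A *gate* is an occurrence of $pred$, $div$ or $mod$. We put

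$$r=c+\lfloor\log d\rfloor,\qquad K=(c+1)d,\qquad \Phi=d\,\beta(\min\{n,K\},r).$$

A program with $P_g\le c$ and $D_g\le d$ has at most $r$ gates. Since $K\le2rd$ when $r\ge1$, inequality (1) gives

$$\beta(K,r)\le(9d)^r.\tag{3}$$

Write $v\equiv_g v'$ if $v=v'$, or if $v,v'\ge B_g$ and $v\equiv v'\pmod{D_g}$. This equivalence relation on $N$ has $B_g+D_g$ classes and is compatible with addition.

**Theorem 1.** [Tsi70; Miy95, Theorem 1(vi)] An SF-program $g$ is affine on every Cartesian product of classes of $\equiv_g$.

**Definition 4.** For $I\subseteq\{1,\dots,n\}$, the *orthant* $O_I$ is the set of points of $N^n$ whose nonzero coordinates are exactly those in $I$. We identify it with $N_+^{|I|}$. A *form* on $O_I$ is a function $a_0+\sum_{i\in I}a_ix_i$ with coefficients in $N$. A function is *basic* if it is a form on each orthant.

A *shape* is an expression built by $plus$, $if$ and gates from placeholders, each of which occurs once. An *instance* of a shape on an orthant is obtained by substituting forms for the placeholders. Its size is the number of nodes of the shape. Let $\Sigma(c,d)$ be the set of shapes $\sigma$ with $P_\sigma\le c$, $D_\sigma\le d$ and at most $\max\{1,15r\}$ nodes.

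Prefix notation shows that there are at most $(2d+3)^s$ shapes with $D_\sigma\le d$ and at most $s$ nodes.

**Lemma 2.** (1) The programs without gates compute exactly the basic functions.

(2) A program with $t\ge1$ gates is equivalent to a shape with the same gates and at most $15t$ nodes, with basic functions substituted for the placeholders.

(3) $f\in C(c,d,n)$ if and only if there is one shape $\sigma\in\Sigma(c,d)$ of which $f$ is an instance on every orthant. The forms may depend on the orthant.

**Proof.** (1) A form is either identically zero or positive throughout its orthant. Hence the basic functions are closed under $succ$, $plus$ and $if$. Conversely, the function that equals the form $\ell_I$ on each $O_I$ is

$$\sum_I if\Bigl(\ell_I,\ \sum_{i\notin I}x_i+\sum_{i\in I}if(1,x_i)\Bigr).$$

(2) Call a node *major* if it is a gate, or a binary node with gates in both arguments. There are at most $2t-1$ major nodes. On its way to the next major node or to the output, the value $v$ of a major node passes through a chain of operations

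$$v\mapsto v+h,\qquad v\mapsto if(v,h),\qquad v\mapsto if(h,v),$$

with $h$ basic. Let $j$ count the operations of the third kind. By induction on the length of the chain, its result on each orthant is

- $v+\ell$ or $\ell$, if $j=0$;
- $\ell+\ell'\cdot[v=0]$, if $j$ is odd;
- $\ell+\ell'\cdot[v>0]$, if $j$ is even and positive.

Here $\ell,\ell'$ are forms and $[\cdot]$ is the truth value. So the chain can be replaced, respectively, by

$$plus(if(v,h),h'),\qquad plus(if(h,v),h'),\qquad plus(if(h,if(1,v)),h'),$$

with $h,h'$ basic. Each replacement has at most six nodes besides $v$. A gate whose argument has no gates needs one more placeholder. The total is at most $7(2t-1)+t\le15t$.

(3) This follows from (1) and (2). □

**Example 1.** $C(0,1,n)$ is the class of basic functions. A test set needs exactly $|I|+1$ points in $O_I$, so $test(C(0,1,n))=(n+2)2^{n-1}$. Also $ref(C(0,1,n))\le4$. Indeed, four points witness that a function is not affine on an orthant, and two witness a negative coefficient or constant term.

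## 4. Whole Cubes Are Not Necessary for Identification

In this section $m,r,d,K$ are any positive integers with

$$r\le K\le(r+1)d,\qquad d<2^{r+1}.\tag{4}$$

An *instance* means an instance on $N_+^m$ of a shape $\sigma$ with at most $15r$ nodes, $D_\sigma\le d$ and $B_\sigma\le K$. Put $\nu=\min\{m,K\}$ and $\Psi=d\,\beta(\nu,r)$.

Theorem 1 divides every coordinate separately, which causes the large base in the cube bound. We first show that, relative to one given point, $O(r)$ half-spaces and one lattice control an instance.

Fix $x\in N_+^m$ and let $Box(x)=\{u\in N^m\mid u_i<x_i\text{ for all }i\}$. Consider a subgroup $\Lambda\subseteq\mathbb Z^m$, a finite set $\mathcal H$ of half-spaces, and a set $S$ of coordinates. A vector $w\in\Lambda$ is *safe* if one of the following holds.

(a) $w=v-u$ with $u,v\in Box(x)$, and each half-space in $\mathcal H$ contains both or neither of $u,v$.

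(b) $w\ge0$, and $w_i=0$ for all $i\in S$.

In both cases $x+w\in N_+^m$.

**Lemma 3.** For every instance $g$ and every $x\in N_+^m$ there are a linear function $L$, a subgroup $\Lambda$ of index at most $d$, a set $\mathcal H$ of at most $45r$ half-spaces, and a set $S$ with $|S|<K$, such that

$$g(x+w)=g(x)+L(w)\quad\text{for every safe }w.$$

**Proof.** Let $e$ be a subexpression, of size $|e|$, and let $\tau$ be an integer with $0\le\tau\le e(x)$. We construct $L,\Lambda,\mathcal H,S$ and a number $s\in N$ with the following properties, where $\operatorname{supp}L$ is the set of coordinates with nonzero coefficient.

(i) $L$ has nonnegative rational coefficients and is integer-valued on $\Lambda$. The index of $\Lambda$ is at most $D_e$.

(ii) $e(x+w)=e(x)+L(w)\ge\tau$ for every safe $w$.

(iii) $L(x)\le e(x)+s$ and $|\mathcal H|+s\le\tau+3|e|$.

(iv) $|S|<(P_e+1)D_e$ and $|S\cup\operatorname{supp}L|<(e(x)+P_e+1)D_e$.

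The lemma is the case $e=g$, $\tau=0$.

Suppose that (i) holds and $\mathcal H$ contains $\{L\ge1\},\dots,\{L\ge t\}$. For a safe $w=v-u$ of kind (a),

$$L(w)=0\quad\text{or}\quad L(u),L(v)\ge t.\tag{5}$$

Indeed, if the second alternative fails, then $L(u)$ and $L(v)$ have the same integer part, and their difference is an integer. We use (5) in two ways.

*Guarding.* Suppose that the equality in (ii) and the inequality $L(x)\le e(x)+s$ are known. Add the above half-spaces with $t=\tau+s$. Then the inequality in (ii) follows. This is clear if $L(w)\ge0$. Otherwise $w$ is of kind (a), and (5) gives $e(x)-L(u)+L(v)\ge-s+(\tau+s)=\tau$.

*Freezing.* Suppose that (i)–(iv) hold and $e(x)=0$. Add the half-spaces with $t=s$, and add $\operatorname{supp}L$ to $S$. If $L\ne0$, then $L(u)<L(x)\le s$ for all $u\in Box(x)$. Hence $L(w)=0$ for all safe $w$ of either kind. We may now replace $L$ and $s$ by $0$, and (i)–(iv) still hold. We always finish in this way when $e(x)=0$.

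We proceed by induction on $e$. Subscripts refer to the data of the arguments. We start from the intersection of their subgroups and the unions of their sets $\mathcal H$ and $S$, so a vector safe for $e$ is safe for the arguments used.

1. If $e$ is a form, let $L$ be its linear part, $s=0$, $\Lambda=\mathbb Z^m$ and $\mathcal H=S=\emptyset$. Then guard.
2. If $e=plus(e_1,e_2)$, write $\tau=\tau_1+\tau_2$ with $0\le\tau_i\le e_i(x)$. Use the data of $(e_i,\tau_i)$, with $L=L_1+L_2$ and $s=s_1+s_2$.
3. If $e=if(e_1,e_2)$ and $e_2(x)=0$, use $(e_1,\tau)$ and the frozen data of $(e_2,0)$, with $L=L_1$ and $s=s_1$. If $e_2(x)>0$, use only $(e_2,1)$, with $L=0$ and $s=0$.
4. If $e=pred(e_1)$ and $e_1(x)=0$, use the frozen data of $(e_1,0)$. If $e_1(x)>0$, use $(e_1,\tau+1)$, with $L=L_1$ and $s=s_1+1$.
5. If $e$ is $mod(e_1,k)$ or $div(e_1,k)$, use $(e_1,0)$ and put $\Lambda=\{w\in\Lambda_1\mid L_1(w)\in k\mathbb Z\}$. For $mod$, take $L=0$ and $s=0$. For $div$, take $L=L_1/k$ and $s=\lceil s_1/2\rceil+1$, and guard.

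Properties (i) and (ii) follow from the construction. Property (iii) is immediate except for $div$. There $k\ge2$ gives $L(x)\le e(x)+1+s_1/2$, and

$$|\mathcal H|+s\le|\mathcal H_1|+\tau+2s\le|\mathcal H_1|+s_1+\tau+3.$$

For (iv) at binary nodes, note that integers $a_i<(A_i+1)D_i$, with $A_i\in N$ and $D_i\in N_+$, satisfy $a_1+a_2<(A_1+A_2+1)D_1D_2$. At $pred$ with a positive argument, $e(x)+P_e$ is unchanged. At $div$, we have $e_1(x)+P_e+1\le k(e(x)+P_e+1)$. When $L=0$, the second inequality in (iv) follows from the first. □

The next proof adapts the pigeonhole argument behind Gomory's product inequality for corner polyhedra [Gom69]; see also [ES06]. Put

$$H=2d^2\sum_{i\le m}\binom{90r}{i}.$$

**Lemma 4.** If two instances differ, they differ at a point $x$ with $\prod_ix_i\le H$. Moreover, $H\le2\Psi^{270}$.

**Proof.** Let $\delta$ be their difference, and let $x$ be the lexicographically least point with $\delta(x)\ne0$. Combine the data of Lemma 3 for the two instances. We obtain a subgroup $\Lambda$ of index at most $d^2$, at most $90r$ half-spaces, a set $S$ with $|S|\le2\nu$, and a linear function $\lambda$, such that

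$$\delta(x+w)=\delta(x)+\lambda(w)\quad\text{for every safe }w.\tag{6}$$

Classify the points of $Box(x)$ by their coset modulo $\Lambda$ and by the half-spaces containing them. By the usual bound on the regions of a hyperplane arrangement, there are at most $H/2$ classes.

Suppose a class contains three points $u>u'>u''$ in lexicographic order. Then $w=u'-u$, $w'=u''-u'$ and $w+w'$ are safe and lexicographically negative. The minimality of $x$ and (6) give

$$\lambda(w)=\lambda(w')=\lambda(w+w')=-\delta(x).$$

So $\delta(x)=0$, a contradiction. Hence $\prod_i x_i=|Box(x)|\le H$.

If $m\le K$, the sum defining $H$ is at most $\beta(90r,m)\le\beta(\nu,r)^{270}$, by (2). If $m>K$, it is at most $2^{90r}\le\beta(K,r)^{90}$. □

When $m$ is large, there are still too many such points. We replace them by random points.

**Lemma 5.** There is a probability distribution on $N_+^m$ under which any two instances computing different functions differ with probability at least $\eta=(2\Psi)^{-O(1)}$.

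**Proof.** Let $p=r/(2(\nu+r))$. Choose the coordinates of $\xi$ independently, with

$$\Pr[\xi_i=1]=1-p,\qquad\Pr[\xi_i=t]=\frac p{t(t-1)}\quad(t\ge2).$$

Take $\delta,x,\Lambda,S,\lambda$ from the preceding proof, and put $F=S\cup\{i\mid x_i>1\}$. List the coordinates outside $F$ as $i_1,\dots,i_q$. If $\lambda$ has a nonzero coefficient outside $F$, put such a coordinate first.

Let $\mathbf 1_i$ denote the $i$-th unit vector. Let $G_j$ be the subgroup of $\mathbb Z^m/\Lambda$ generated by $\mathbf 1_{i_1},\dots,\mathbf 1_{i_j}$, and let $k_j=[G_j:G_{j-1}]$. Then $\prod k_j\le d^2$, and every element of $G_q$ has a representative $\sum t_j\mathbf 1_{i_j}$ with $0\le t_j<k_j$. Put $J=\{i_j\mid j=1\text{ or }k_j>1\}$, so that $2^{|J|}\le2d^2$.

Condition on arbitrary values of $\xi_i$ for $i\notin F\cup J$. There is $w\in\Lambda$ such that

$$w_i=0\ \ (i\in F),\qquad w_i=\xi_i-1\ \ (i\notin F\cup J),\qquad 0\le w_{i_j}<k_j\ \ (i_j\in J).$$

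Both $w$ and $w'=w+k_1\mathbf 1_{i_1}$ are safe of kind (b). By (6), $\delta$ is nonzero at one of $x+w$ and $x+w'$. Indeed, the two values differ if $\lambda(\mathbf 1_{i_1})\ne0$, and both equal $\delta(x)$ otherwise. Call this point $y$. If $q=0$, take $y=x$.

The point $y$ agrees with the conditioned coordinates, and $\prod_{i\in F\cup J}y_i\le2d^2H$. Let $t$ be the number of $i\in F\cup J$ with $y_i>1$. The conditional probability of $\xi=y$ is at least

$$(1-p)^{|S|+|J|}\,p^t\,(2d^2H)^{-2}.$$

Put $\mu=\min\{m,r\}=\min\{\nu,r\}$, so that $2^\mu\le\Psi$. We have $t\le m$, and $t\le\log(2d^2H)\le100r$ by (4). Thus $t\le100\mu$. By (1),

$$p^{-\mu}=2^\mu(1+\nu/r)^\mu\le\Psi^2.$$

Since $p\le1/2$, we also have

$$(1-p)^{|S|}\ge4^{-2p\nu}\ge4^{-\mu}\ge\Psi^{-2},\qquad(1-p)^{|J|}\ge1/(2d^2).$$

Together with Lemma 4, these estimates prove the claim. □

The last step is a sampling argument in the manner of $\varepsilon$-nets [HW87] and correct test sequences [HS80].

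**Lemma 6.** The functions computed by instances have a test set of size $(m+1)(2\Psi)^{O(1)}$.

**Proof.** A pair of instances is given by two shapes and a vector $a$ of at most $M=30r(m+1)$ coefficients. Its *type* consists of the two shapes and the $\equiv_\sigma$-class of each coefficient, where $\sigma$ is the shape to which the coefficient belongs. There are at most $T=(2d+3)^{30r}(K+d)^M$ types.

The type and a point $x$ determine the classes of the values of all forms at $x$. By Theorem 1, applied to the shapes, the difference of the two instances at $x$ is therefore an affine function of $a$ within each type.

Fix a type and draw points independently as in Lemma 5. Let $A_t$ be the set of vectors $a$ of this type whose two instances are different functions but agree on the first $t$ points. Put $Z_t=2^{\dim A_t}$, where $\dim$ is the dimension of the affine hull, and put $Z_t=0$ if $A_t$ is empty.

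Suppose $A_t$ is nonempty, and fix one of its members. With probability at least $\eta$, the next point removes this member. Then $A_{t+1}$ lies in the zero set of an affine function that does not vanish identically on $A_t$, so $Z_{t+1}\le Z_t/2$. Hence

$$\Pr[A_t\ne\emptyset]\le \mathbb E Z_t\le2^M(1-\eta/2)^t.$$

For $t>2(M+\log T)/\eta$, some sample makes $A_t$ empty for all types at once. That sample is a test set. Since $\Psi\ge d(r+1)\ge K$, we have $M+\log T\le(m+1)(2\Psi)^{O(1)}$. □

## 5. Lower Bounds for Identification

We construct many disjoint regions, in each of which a nonzero function can be hidden. Return to the parameters of Section 3, and put

$$a=\lfloor c/4\rfloor,\quad b=\lfloor(\log d)/4\rfloor,\quad q=2^b,\quad t=a+b,$$

$$j=\min\{\lceil n/4\rceil,tq\},\qquad Z=\max\{q,\beta(j,t)\}.$$

**Lemma 7.** Let $C=C(c,d,n)$. Then $test(C)\ge n2^{n-3}Z$. If $d\ge2$, then also $id(0,C)\ge n2^{n-3}Z$.

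**Proof.** At least $2^{n-1}$ orthants have $m\ge n/2$ positive coordinates. Fix one, and call these coordinates $x_1,\dots,x_m$. For $\alpha\in N^j$ with $\sum\alpha_i\le t$, consider the *block* of this orthant defined by

$$x_i=\alpha_i+1\qquad(1\le i\le j).$$

There are $\beta(j,t)$ such blocks, and they are disjoint. We show that membership in a block can be tested with at most $3a$ predecessors and a product of divisors at most $q^3$. Boolean operations and the test for the orthant need no gates.

Write $\alpha=\alpha'+\alpha''$ in $N^j$ with $\sum\alpha'_i\le a$ and $\sum\alpha''_i\le b$. Then

$$x_i\ge\alpha_i+1\iff div(x_i\dot-\alpha'_i,\ \alpha''_i+1)>0.$$

These tests together use at most $a$ predecessors and a product at most $2^b=q$. It remains to test $\sum_{i\le j}x_i<\theta$, where $\theta=j+\sum\alpha_i+1$. Since $b\le q-1$,

$$\theta\le t(q+1)+1\le(2a+1)q^2.$$

So the remaining test can be written as

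$$div\Bigl(\sum_{i\le j}x_i+\bigl((2a+1)q^2-\theta\bigr),\ q^2\Bigr)\dot-2a=0,$$

which gives the stated cost.

If $q>\beta(j,t)$, we use instead the $q$ blocks $x_1=k$ with $1\le k\le q$. They are tested by $div(x_1,k)>0$ and $div(x_1,k+1)=0$, and $k(k+1)\le q^3$. In either case we have $Z$ blocks. Each has $m'$ free coordinates, where $m'+1\ge n/4$.

Suppose that $X$ has at most $m'$ points in some block. Then a nonzero integer affine function of the free coordinates vanishes on those points. Write it as $\ell-\ell'$, with $\ell,\ell'$ forms. The functions that equal $\ell$ and $\ell'$ on the block and $0$ elsewhere are different members of $C$ that agree on $X$. So $X$ is not a test set.

Likewise, some nonzero affine function over $\mathbb Z/2\mathbb Z$ vanishes on those points. Represent it by a form $\ell$. If $d\ge2$, then $2q^3\le d$, so $C$ contains the function equal to $mod(\ell,2)$ on the block and $0$ elsewhere. This function is nonzero and vanishes on $X$. So $X$ does not identify $0$.

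In both cases every block needs at least $n/4$ points. □

**Theorem 2.** There are absolute constants $\varepsilon,A>0$ such that, for all $c\ge0$, $d\ge1$ and $n\ge1$,

$$\varepsilon\,n2^n\,\Phi^{\varepsilon}\ \le\ test(C(c,d,n))\ \le\ n2^n(2\Phi)^A.$$

If $d\ge2$, the same bounds hold for $id(0,C(c,d,n))$.

**Proof.** For the upper bound, use Lemma 2 and take the origin together with the test sets of Lemma 6 for the other orthants. If $r\ge1$, then (4) holds and $\Psi\le\Phi$. If $r=0$, apply Lemma 6 with $r=d=K=1$, so that $\Psi=2$.

For the lower bound, by Lemma 7 it suffices to show $\Phi=O(Z^{124})$. If $t=0$, then $c<4$ and $d<16$, so $\Phi=O(1)$. Let $t\ge1$. Then $r\le4t+6\le10t$ and $d<16q^4\le16Z^4$.

If $j=\lceil n/4\rceil$, then (2) gives $\beta(n,r)\le\beta(10j,10t)\le Z^{30}$. If $j=tq$, then $Z\ge(q+1)^t$ by (1), and (3) gives

$$\beta(K,r)\le(144q^4)^{10t}\le(q+1)^{120t}\le Z^{120}.$$

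In both cases $\Phi\le16Z^{124}$. □

If $n\ge K$ and $r\ge1$, then $\Phi=(2d)^{\Theta(r)}$. This follows from (1), (3) and $K/r\ge d/\max\{1,\log d\}$.

We also obtain the bounds for Miyahara's one-dimensional series, whose cube has $k^n$ points.

**Corollary 1.** For $k\ge6$, let $C_k$ be the class of $n$-ary functions with a program $g$ such that $(P_g+3)D_g\le k$. Up to absolute constant factors, both $test(C_k)$ and $id(0,C_k)$ are

$$n2^n\,\beta(\min\{n,k\},k)^{\Theta(1)}.$$

For $n\ge k$ this is $n2^{n+\Theta(k)}$.

**Proof.** Apply Lemma 6 with $r=d=K=k$, and note that $k\le\beta(\min\{n,k\},k)$. For the lower bound, $C_k$ contains $C(\lfloor k/2\rfloor-3,2,n)$, whose parameters $r$ and $K$ are at least $k/7$. Now use Theorem 2 and (2). □

## 6. Refutation from Linearly Many Examples

A function is identified only after every orthant has been examined. To refute the class, one orthant for each shape is enough.

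**Theorem 3.** (1) For all $c\ge0$, $d\ge1$ and $n\ge1$,

$$ref(C(c,d,n))\le n\,(2d)^{O(r+1)}.$$

(2) If $c\ge2$ and $d\ge8$, then $ref(C(c,d,n))\ge n-2c-\log d$.

**Proof.** (1) Let $f\notin C(c,d,n)$ and $\sigma\in\Sigma(c,d)$. By Lemma 2, there is an orthant on which $f$ is not an instance of $\sigma$. Take the test set for that orthant used in Theorem 2. Among the functions computed by instances of $\sigma$, at most one agrees with $f$ on this set. If there is one, add a point where it differs from $f$.

The union of these sets over all $\sigma$ refutes the class. Its size is at most $|\Sigma(c,d)|\cdot n(2\Phi)^{O(1)}$, and (3) gives the bound.

(2) Choose integers $k_1,\dots,k_p\ge2$ with product at most $d$, with $p$ free, so as to maximize

$$W=\sum_i(1-1/k_i).$$

An entry at least $4$ could be replaced by $2,2$, and a pair $3,3$ by $2,2,2$. Either replacement increases $W$. So all entries are $2$, except possibly one $3$, and $W$ determines the list up to order. As $d\ge8$, we have $W\ge3/2$, so we may take $k_1=k_2=2$. Since $p\le\log d$, we may assume $n>p+2c$.

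Put $O=O_{\{1,\dots,p\}}$, $O'=O_{\{1,\dots,n\}}$ and $R=\{1,p+1,\dots,n\}$. Let $y_1=\sum_{i\in R}x_i$, and let $y_i=x_i$ for $2\le i\le p$. Consider the shape

$$\sigma_0(z)=\bigl(div(z_1,2)\dot-(c-1)\bigr)+\bigl(div(z_2,2)\dot-1\bigr)+\sum_{i=3}^p div(z_i,k_i).$$

Define

$$f=\sigma_0(y_1,\dots,y_p)\ \text{ on }O,\qquad f=\sum_{i=1}^p div(y_i,k_i)-c\ \text{ on }O',$$

and $f=0$ elsewhere. The values are nonnegative because $y_1\ge2c$ on $O'$.

*Few examples do not refute.* Let $|X|\le n-p-2c$. Set aside $2(c-1)$ indices of $R$. More than $|X|$ indices remain. By linear dependence modulo $2$, there is a nonempty set $S$ of remaining indices such that $s(x)=\sum_{i\in S}x_i$ is even on $X$. Consider the instance

$$\sigma_0(y_1-s,\ y_2+s,\ y_3,\dots,y_p)$$

on $O'$. At points of $X\cap O'$ we have $y_1-s\ge2(c-1)$ and $s\ge2$. So neither subtraction is truncated, and since $s$ is even, the instance agrees with $f$ there. On every other orthant, $f$ itself is an instance of $\sigma_0$. By Lemma 2(1), some member of $C(c,d,n)$ agrees with $f$ on $X$.

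*The function $f$ is outside the class.* Suppose that $f$ is an instance of the same $\sigma\in\Sigma(c,d)$ on both $O$ and $O'$. We first determine the structure of the instance on either orthant.

Choose a point $u$ of the orthant with $y_i(u)\equiv-1\pmod{k_i}$ for all $i$. Let $t$ run through large integers congruent to $1$ modulo $D_\sigma\prod k_i$. By Theorem 1, each subexpression $e$ eventually satisfies

$$e(tu)=A_et-E_e$$

for constants $A_e,E_e$. For the whole instance, the definition of $f$ gives $E=c+W$.

Let $\omega(e)$ be $P_e$ plus the sum of $1-1/k$ over the gates $div(\cdot,k)$ of $e$. The constants $E$ obey the following rules.

- For a form or a $mod$ gate, $E\le0$.
- For $plus$, $E=E_1+E_2$.
- For $if$, $E=E_1$ if the second argument is eventually zero, and $E=0$ otherwise.
- For $pred$, $E=E_1+1$ if the argument is eventually positive, and $E=0$ otherwise.
- For $div(\cdot,k)$, $E\le(E_1+k-1)/k$.

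Hence $E_e\le\omega(e)$ by induction. Since $\omega(\sigma)\le c+W$, equality holds at the root. So $\sigma$ has $c$ predecessors, and its division gates have the divisors $k_1,\dots,k_p$. It has no $mod$ gate, since the modulus could be appended to this list.

Follow the equality $E_e=\omega(e)$ down through the subexpressions that contain gates. It passes to both arguments of $plus$. At $if$, it passes to the first argument, and the second argument has no gates and is the zero form. At $pred$, it passes to the argument, which is eventually positive. At $div$, it forces the argument to have no gates and to satisfy $E=0$. A subexpression without gates and with $E=0$ is a form with constant term zero.

Therefore, once these $if$ nodes are replaced by their first arguments, the instance is built by $plus$ and $pred$ from the terms $div(\ell_i,k_i)$ and some further forms, whose sum we call $\ell_0$. All these forms have constant term zero. The argument of each $pred$ contains a nonzero form. So, when all positive coordinates of $x$ are large,

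$$\ell_0+\sum_i div(\ell_i,k_i)=\sum_i div(y_i,k_i).\tag{7}$$

Comparing growth gives $\ell_0+\sum\ell_i/k_i=\sum y_i/k_i$. On the right, each variable of the orthant has coefficient $1/2$ or $1/3$. Thus $\ell_0=0$, and each variable occurs in exactly one $\ell_i$, with coefficient $1$ and with the same divisor as on the right. Equation (7) now gives

$$\sum_{k_i=2}mod(\ell_i,2)=\sum_{k_i=2}mod(y_i,2).$$

Make exactly two of the variables in these sums odd. We see that they occur in the same $\ell_i$ if and only if they occur in the same $y_i$. So $\ell_1,\dots,\ell_p$ is a permutation of $y_1,\dots,y_p$.

We now compare the two orthants. On $O'$, take $x_2=\dots=x_p=1$ and $y_1$ large. Only the division gate receiving $y_1$ has a nonzero value, and $f=div(y_1,2)-c$. Hence this gate of $\sigma$ lies below all $c$ predecessors.

On $O$, the same gate receives a single variable $x_i$. Take $x_i$ large and the other positive coordinates equal to $1$. The instance has the value $div(x_i,k_i)-c$. But $f$ subtracts only $c-1$, $1$ or $0$ from $div(x_i,k_i)$, and each of these is less than $c$. This is a contradiction. □

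It remains to give a machine that attains the bounds. Here the procedure printed in [Miy95] needs an additional test. For $c=0$, $d=1$ and the target $x\dot-1$, its only candidate is the target itself, which lies outside the class by Lemma 2. No example contradicts the candidate and the search for a program never ends, so the procedure never refutes. The following procedure tests consistency with the class itself.

```
procedure EARLIEST(c,d);
input: a presentation of a total function, of arity n;
begin
  EX := ∅;
  while true do begin
    add the next example to EX;
    if no function in C(c,d,n) explains EX
      then output "refute" and stop;
    if exactly one function in C(c,d,n) explains EX
       and no program has been output
      then find and output a program g with P_g ≤ c and
           D_g ≤ d that explains EX
  end
end
```

**Theorem 4.** For all $c\ge0$ and $d\ge1$, the procedure is effective, and it refutably and finitely infers $\bigcup_nC(c,d,n)$. On every presentation, it identifies a member, or refutes the class for a nonmember, no later than any other machine that refutably and finitely infers this class.

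**Proof.** By Lemma 2, a member of $C(c,d,n)$ is given by a shape from the finite set $\Sigma(c,d)$ and a finite vector $a$ of coefficients, covering all orthants. For a fixed shape and a fixed input $x$, the relation "the value at $x$ is $y$" is definable in Presburger arithmetic in the variables $a,y$.

By Lemma 4, two members are equal if and only if they agree on a finite set computable from $c,d,n$. So both conditions on $EX$ in the procedure are Presburger sentences, and hence decidable.

The procedure outputs a correct program as soon as it has seen an identifying set, and refutes as soon as it has seen a refuting set. Finite sets of these kinds exist by Theorems 2 and 3. Optimality follows from Lemma 1. □

## 7. Concluding Remarks

For fixed $c\ge2$ and $d\ge8$, the cube of $((c+3)d)^n$ examples can be reduced to $\Theta(n2^n)$ examples for identification and to $\Theta(n)$ target-dependent examples for refutation, and no further in the worst case. For test sets, the dependence on all three parameters is determined up to the exponent of $\Phi$.

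We have not optimized the two exponents in Theorem 2, and they are far apart. Example 1 shows that the linear lower bound for refutation needs some restriction on $c$ and $d$. We do not know exactly which pairs with $c<2$ or $d<8$ admit a bound independent of $n$.
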